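# Blind Identifiability Analysis of Fractional Order Battery Models from Voltage Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a battery fractional-order equivalent circuit model can be identified from its open-circuit voltage relaxation when the preceding current is unknown. The model is a continuous-time series connection of $n$ branches, each a finite positive resistor in parallel with a constant phase element. The data are noise-free.

For a nonzero current of finite duration, it is shown that the relaxation determines $n$, the orders, the time constants and, up to one scale factor, the branch resistances and the entire current, provided that the vector of orders avoids an explicit finite set of rational vectors depending on $n$. For each remaining vector other than $(1/2,\dots,1/2)$, the same holds for almost all component values, among models with at most $n$ branches. The words "almost all" cannot be removed, and the conclusion fails at $(1/2,\dots,1/2)$. For integrable currents of unlimited duration, a branch can be detected, among models of any size, if and only if its order is at least $2/3$.

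**Index Terms.** Blind identification, Identifiability, Fractional order systems, Batteries.

## I. Introduction

Structural identifiability analysis decides whether ideal data determine the parameters of a model [1]. For linear systems the data are usually represented by the transfer function, which presumes that the input is known.

Fractional-order equivalent circuit models (FO-ECMs) of batteries are built from resistors and constant phase elements (CPEs) [2]. Alavi, Mahdi, Jacob, Payne and Howey [3] analysed their discretised transfer functions, obtaining global identifiability for one CPE and finitely many solutions for two. A numerical test for two CPEs was developed in [4]. It is stressed in [3] that these models are non-Markov. A voltage record therefore depends on the current that flowed before it began, and this can lead to misinterpreted CPE parameters [5]. This raises the question of what a record determines when that current is completely unknown.

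Related questions have been studied for time-fractional diffusion equations, where memory allows past sources to be recovered from later measurements [6]. The closest result is due to Janno and Kian [7]. For a known operator and a known irrational order, they recover a separable source from measurements taken after it is switched off. General sources are treated in [8], again for an irrational order, and sources together with initial values in [9], under conditions on the order. In [10], an unknown irrational order is determined jointly with a temporal source factor, and rational orders are left open.

An FO-ECM presents a further difficulty, because it has an unknown number of different orders whose contributions can interfere. No earlier analysis of this problem appears to exist.

In this paper, the following is shown for currents of finite duration. The ohmic resistance and one scale factor can never be recovered, and are set aside.

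- The circuit and the current are determined, for all component values, if some order is irrational (Proposition 1). This includes every non-commensurate model.
- For each $n$, the same holds for all but finitely many rational order vectors (Proposition 2).
- For every rational order vector except $(1/2,\dots,1/2)$, it holds for almost all component values, among circuits with at most $n$ branches (Proposition 3).
- It fails when all orders equal $1/2$, and also for special circuits containing the orders $1/4$ and $3/4$ (Proposition 4).

For integrable currents of unlimited duration, a sharp threshold at order $2/3$ is obtained (Proposition 5).

Two ideas are borrowed. The jump of a Laplace transform across the negative axis is used as in [7]. In logarithmic frequency the impedance is a sum of logistic functions, and the study of such sums through their complex poles follows Fefferman [11]. Rational orders are handled here by an arithmetic count of zeros and a transcendence degree argument.

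## II. Model Structure

In this section the relaxation is expressed in terms of the circuit and the current. The imaginary unit is written $\mathrm j$.

**Definition 1.** A *circuit* with $n\ge1$ branches has the impedance
$$Z(s)=R_\infty+\sum_{i=1}^n\frac{R_i}{1+(\tau_is)^{\alpha_i}},\qquad \tau_i=(R_iC_i)^{1/\alpha_i},\tag{1}$$
where $0<R_i,C_i<\infty$ and $0<\alpha_i<1$. The pairs $(\alpha_i,\tau_i)$ are assumed distinct, since branches with equal pairs can be merged. □

This is the general circuit of [3], before discretisation and with finite resistances. Each branch has the Cole–Cole representation [2]
$$\frac1{1+(\tau s)^\alpha}=\int_0^\infty\frac{g_{\alpha,\tau}(r)}{s+r}\,dr,\qquad |\arg s|<\pi,\tag{2}$$
where
$$g_{\alpha,\tau}(r)=\frac1\pi\,\frac{\sin\pi\alpha}{(\tau r)^\alpha+(\tau r)^{-\alpha}+2\cos\pi\alpha}.\tag{3}$$
The *density* $g=\sum_iR_ig_{\alpha_i,\tau_i}$ is positive and bounded on $(0,\infty)$. For $t>0$ the impulse response is $\int_0^\infty e^{-rt}g(r)\,dr$.

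The circuit is opened at time $0$, and $u(\sigma)$ denotes the current at time $-\sigma$. A *history* is a real, nonzero $u\in L^1(0,\infty)$. It is *finite* if it has bounded support. By Fubini's theorem, the *relaxation* of the voltage towards its equilibrium value is
$$v(t)=\int_0^\infty e^{-rt}g(r)U(r)\,dr,\qquad U(r)=\int_0^\infty e^{-r\sigma}u(\sigma)\,d\sigma,\qquad t>0.\tag{4}$$
The transform $U$ is bounded and continuous on $\operatorname{Re}r\ge0$ and holomorphic in the interior. For a finite history it is entire.

Throughout, a tilde marks a second circuit and its history.

**Lemma 1.** *The following are equivalent: $v=\tilde v$ on some open interval of positive times; $v(kT_s)=\tilde v(kT_s)$ for all large integers $k$, where $T_s>0$ is a sample time; and*
$$g(r)U(r)=\tilde g(r)\tilde U(r)\qquad\text{for all }r>0.\tag{5}$$

*Proof:* Relaxations are analytic for $t>0$, so the first statement implies the second. Assume the second, and regard $gU-\tilde g\tilde U$ as a bounded continuous function $f$ of $x=e^{-rT_s}\in(0,1)$. Then $\int_0^1x^{k-1}f(x)\,dx=0$ for all large $k$, and $f=0$ by the Weierstrass approximation theorem. Finally, (5) implies $v=\tilde v$ by (4). □

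## III. Blind Identifiability

The relaxation does not involve $R_\infty$. It is also unchanged if the impedance is multiplied by a constant and the current is divided by it. The following definition allows only these ambiguities.

**Definition 2.** A circuit is *blindly identifiable* within a class of circuits if the following holds. Whenever it has the same relaxation as a member of the class, after any finite histories $u$ and $\tilde u$, there is $\lambda>0$ such that, up to the numbering of the branches,
$$\tilde n=n,\quad\tilde\alpha_i=\alpha_i,\quad\tilde\tau_i=\tau_i,\quad\tilde R_i=\lambda R_i,\quad\tilde u=u/\lambda.\tag{6}$$
If no class is named, the class of all circuits is meant. □

If the net charge $\int u$ is known and nonzero, it fixes $\lambda$.

In the variable $\zeta=\log s$, the function $Z-R_\infty$ extends meromorphically to the whole plane as
$$F(\zeta)=\sum_{i=1}^n\frac{R_i}{1+\tau_i^{\alpha_i}e^{\alpha_i\zeta}}.\tag{7}$$
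Branch $i$ has simple poles, each with residue $-R_i/\alpha_i$, at
$$\zeta=-\log\tau_i+\mathrm j\pi\nu/\alpha_i,\qquad \nu\text{ an odd integer}.\tag{8}$$
Put $\mu(\zeta)=-\operatorname{Res}_\zeta F$. The function $\mu$ takes finitely many values. Since all residues are negative, poles of different branches never cancel. There is no pole in the strip $|\operatorname{Im}\zeta|\le\pi$.

For an integer $k$, write $\Delta_kF(\zeta)=F(\zeta+2\pi\mathrm jk)-F(\zeta)$. By (3),
$$\Delta_1F(\log r-\mathrm j\pi)=-2\pi\mathrm j\,g(r).\tag{9}$$
Only branches with $k\alpha_i\notin\mathbb Z$ contribute to $\Delta_kF$. If there are any, and $a$ is their smallest order, expansion of (7) in geometric series gives
$$|\Delta_kF(\zeta)|\asymp e^{-a|\operatorname{Re}\zeta|}\qquad\text{as }\operatorname{Re}\zeta\to\pm\infty,\tag{10}$$
uniformly in $\operatorname{Im}\zeta$. Here $\asymp$ means that the ratio lies between two positive constants.

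The next lemma removes the histories from the problem.

**Lemma 2.** *Two circuits share a relaxation after some finite histories if and only if*
$$\tilde g(r)=M(-r)\,g(r),\qquad r>0,\tag{11}$$
*for a rational function $M$. In that case:*

1. *any such histories satisfy $U(r)=M(-r)\tilde U(r)$;*
2. *$M(0)$ and $M(\infty)$ are finite and nonzero;*
3. *for every integer $k$,*
$$\Delta_k\tilde F(\zeta)=M(e^\zeta)\,\Delta_kF(\zeta);\tag{12}$$
4. *if $M$ is constant, then (6) holds.*

*Proof:* Suppose that (5) holds for finite histories. Then $M(s)=U(-s)/\tilde U(-s)$ is meromorphic in $\mathbb C$ and satisfies (11). By (9) and analytic continuation, (12) holds for $k=1$. Telescoping gives it for all $k$.

Let $a,\tilde a$ be the smallest orders of the two circuits. By (10), $|M(s)|\asymp|s|^{a-\tilde a}$ at infinity. Hence $M$ is rational and $a-\tilde a$ is an integer, so $a=\tilde a$. Now (10) gives $|M|\asymp1$ at both $0$ and $\infty$.

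Suppose that $M=\lambda$ is constant, so that $\lambda>0$. Then $\tilde F-\lambda F$ has period $2\pi\mathrm j$ and no pole in $|\operatorname{Im}\zeta|\le\pi$, so it has no pole at all. Collect its terms by their pairs $(\alpha,\tau)$. If some coefficient is nonzero, choose such a term with $\alpha$ largest. Its pole $-\log\tau+\mathrm j\pi/\alpha$ belongs to no other nonzero term, a contradiction. Thus (6) holds.

Conversely, let $\tilde g/g=P/\tilde P$ with real polynomials $P,\tilde P$. Take a real, nonzero, smooth $w$ with compact support in $(0,\infty)$. The histories $u=P(d/d\sigma)w$ and $\tilde u=\tilde P(d/d\sigma)w$ satisfy (5). □

The function $M$ will be called the *multiplier*. Exchanging the two circuits replaces it by $1/M$.

For $s_0\ne0$, let $\zeta_0$ be its principal logarithm. The points $\zeta_k=\zeta_0+2\pi\mathrm jk$ are the *sheets* above $s_0$.

**Lemma 3.** *Let $M$ be a multiplier and $s_0\neq0$.*

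1. *If $M(s_0)$ is finite, then $\tilde\mu(\zeta_k)=M(s_0)\mu(\zeta_k)$ for all $k$.*
2. *If $s_0$ is a pole of order $d$, then $F$ is finite on all sheets above $s_0$. If also $\tilde\mu(\zeta_k)=\tilde\mu(\zeta_l)$, then $F(\zeta+2\pi\mathrm jk)-F(\zeta+2\pi\mathrm jl)$ vanishes at $\zeta_0$ to order at least $d$.*

*In particular, $M(e^\zeta)=\tilde\mu(\zeta)/\mu(\zeta)$ at every pole $\zeta$ of $F$.*

*Proof:* Both $F$ and $\tilde F$ are regular at $\zeta_0$, so part 1 follows by taking residues in (12). For part 2, (12) gives
$$F(\zeta+2\pi\mathrm jk)-F(\zeta+2\pi\mathrm jl)=\frac{\tilde F(\zeta+2\pi\mathrm jk)-\tilde F(\zeta+2\pi\mathrm jl)}{M(e^\zeta)}.$$
The numerator has at most a simple pole at $\zeta_0$, so the choice $l=0$ shows that $F(\zeta_k)$ is finite. If the two residues agree, the numerator is regular. □

Blind identifiability is therefore proved by showing that every multiplier is constant.

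## IV. Blind Identifiability in Battery Systems

### A. Integer-order models

Ideal capacitors provide a useful comparison. With all $\alpha_i=1$, the relaxation is
$$v(t)=\sum_i\frac{R_i}{\tau_i}\,U(1/\tau_i)\,e^{-t/\tau_i}.$$
The $n$ numbers $U(1/\tau_i)$ can be assigned freely by the choice of a finite history. Hence the relaxation determines neither the ratios of the resistances nor the shape of the current.

### B. Fractional-order models with finite histories

#### 1) Circuits with an irrational order

**Proposition 1.** *A circuit with at least one irrational order is blindly identifiable.*

*Proof:* If $\alpha_i$ is irrational, the poles (8) have infinitely many distinct images $e^\zeta$. By Lemma 3, a multiplier takes only finitely many values at these points. Being rational, it is constant. □

#### 2) Rational orders and arbitrary component values

Suppose that $M$ is a nonconstant multiplier. The preceding proof, applied to $M$ and $1/M$, shows that all orders of both circuits are rational. Write $\alpha_i=p_i/q_i$ in lowest terms, and put $Q=\operatorname{lcm}(q_1,\dots,q_n)$. By (10), $Q$ is the least positive $k$ with $\Delta_kF\equiv0$. Hence, by (12), *both circuits have the same $Q$*. Both $F$ and $\tilde F$ are rational functions of $X=e^{\zeta/Q}$.

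A power $L>1$ of a prime $\ell$ is called an *exact factor* of $Q$ if $L\mid Q$ and $\ell L\nmid Q$.

**Proposition 2.** *Consider a circuit with rational orders. Let $L$ be an exact factor of $Q$, and let $m$ be the number of branches with $L\mid q_i$. If*
$$L>(2m-1)^2+1,$$
*then the circuit is blindly identifiable.*

*Consequently, if a circuit with $n$ branches is not blindly identifiable, its orders are rational with denominators dividing $\operatorname{lcm}\big(1,2,\dots,(2n-1)^2+1\big)$.*

The proof compares two bounds on the degree of $M$. Both come from the following lemma.

**Lemma 4.** *Let $M$ be a nonconstant multiplier.*

1. *If $\zeta=x+\mathrm j\pi w/b$, with $x$ real, $w,b$ coprime integers and $b\ge1$, then $\mu(\zeta)$ and $\tilde\mu(\zeta)$ depend only on $x$, $b$ and $\gcd(w,2Q)$.*
2. *Let $L\ge3$ be an exact factor of $Q$, with prime $\ell$, and regard $E=\Delta_{Q/\ell}F$ as a function of $X$. Then $E\not\equiv0$. Each pole of $M$ of order $d$ is the $Q$-th power of at least $Q(1-2/L)$ distinct zeros of $E$ of order at least $d$.*

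*Proof:* A branch of order $p/q$ has a pole at $\zeta$ exactly when $x=-\log\tau$ and $pw/(qb)$ is an odd integer. By coprimality, the second condition means that $p/b$ and $w/q$ are both odd integers. As $q\mid Q$, the condition on $w$ depends only on $\gcd(w,2Q)$. This proves part 1.

The branches contributing to $E$ are those with $L\mid q_i$. There is at least one, so $E\not\equiv0$ by (10). Let $s_0$ be a pole of $M$. By Lemma 3, it suffices to show that
$$\tilde\mu(\zeta_k)=\tilde\mu(\zeta_{k+Q/\ell})$$
for all $k$ outside at most two classes modulo $L$.

If $\operatorname{Im}\zeta_0/\pi$ is irrational, both sides vanish. Otherwise write it as $w/b$ in lowest terms. Then $\operatorname{Im}\zeta_k/\pi=w_k/b$ in lowest terms, where $w_k=w+2kb$, and
$$w_{k+Q/\ell}-w_k=2bQ/\ell.$$
If $\ell\mid b$, this is a multiple of $2Q$, and part 1 applies for every $k$.

If $\ell\nmid b$, let $L^*$ be the largest power of $\ell$ dividing $2Q$. The integers $w_k$ and $w_{k+Q/\ell}$ are congruent modulo $2Q/\ell$. They therefore have the same greatest common divisor with $2Q$, unless one of them is divisible by $L^*$. The congruence $w+2kb\equiv0\pmod{L^*}$ has at most one solution $k$ modulo $L$, both for odd $\ell$, where $L^*=L$, and for $\ell=2$, where $L^*=2L$. This leaves at most two exceptional classes. □

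To prove Proposition 2, suppose that a multiplier has degree $D\ge1$. Let $I=\{i:L\mid q_i\}$. Let $a$ and $p/q$ be the smallest and largest orders of the branches in $I$.

*Step 1 (lower bound):* Consider the poles $\zeta=-\log\tau+\mathrm j\pi\nu q/p$ of a branch of order $p/q$, with $\nu$ coprime to $2pQ$. The fraction $\nu q/p$ is in lowest terms, and $\gcd(\nu q,2Q)=q$. By Lemmas 3 and 4, $M(e^\zeta)$ has the same value at all these poles.

The root of unity $e^{\mathrm j\pi q/p}$ has order $2p$ if $q$ is odd. If $q$ is even, then $p$ is odd and the order is $p$. The powers under consideration run through all primitive roots of that order. In both cases there are $\varphi(2p)$ of them, where $\varphi$ is Euler's function. The elementary bound $\varphi(N)\ge\sqrt{N/2}$ gives
$$D\ge\varphi(2p)\ge\sqrt p.\tag{13}$$

*Step 2 (upper bound):* The degree of $E$ in $X$ is at most $2Q\sum_{i\in I}\alpha_i$. By (10), $E$ vanishes to order $Qa$ at $0$ and at $\infty$. All $D$ poles of $M$, counted with multiplicity, lie in $\mathbb C\setminus\{0\}$. Counting the zeros of $E$ by Lemma 4 and dividing by $Q$ gives
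$$\Big(1-\frac2L\Big)D\le2\Big(\sum_{i\in I}\alpha_i-a\Big)\le2(m-1)\frac pq.\tag{14}$$

*Step 3 (comparison):* Since $Lp/q\le\min(p,L)\le\sqrt{pL}$, inequalities (13) and (14) yield
$$L-2\le2(m-1)\sqrt L.$$
For $m=1$ this contradicts $L>2$. For $m\ge2$ the hypothesis gives $\sqrt L>2m-1\ge3$. Then $\sqrt L\,(\sqrt L-2m+2)>3$, which is again a contradiction.

The last assertion follows from Proposition 1 and $m\le n$. □

For example, a single-CPE circuit is blindly identifiable whenever $\alpha_1\ne1/2$. So is every two-CPE circuit with orders $0.8$ and $0.5$, by taking $L=5$ and $m=1$.

#### 3) Rational orders and generic component values

**Proposition 3.** *Let the orders be rational and not all equal to $1/2$. If $R_1,\dots,R_n,C_1,\dots,C_n$ are algebraically independent over $\mathbb Q$, then the circuit is blindly identifiable among circuits with at most $n$ branches and arbitrary orders. In particular, this holds for almost all component values.*

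Since the orders are rational, the hypothesis is equivalent to algebraic independence of the $2n$ numbers $R_i,\tau_i$. Such a circuit can take equal values on very few sheets.

**Lemma 5.** *Assume the hypotheses of Proposition 3. Let $\zeta_0\in\mathbb C$ and $\Lambda=\zeta_0+\mathrm j\pi\mathbb Q$. For each $i$, there is at most one two-element set of the form $\{e^{\alpha_i\zeta},e^{\alpha_i\zeta'}\}$ with $\zeta,\zeta'\in\Lambda$ and $F(\zeta)=F(\zeta')\ne\infty$.*

*Proof:* Let $K\subset\mathbb C$ be the algebraic closure of the field generated by $e^{\zeta_0}$ and the numbers $R_l,\tau_l$ with $l\ne i$. Its transcendence degree is at most $2n-1$, so it cannot contain both $R_i$ and $\tau_i$. It contains $e^{\alpha\zeta}$ for all rational $\alpha$ and all $\zeta\in\Lambda$. Hence it contains the finite values of the other branches on $\Lambda$.

Put $c=\tau_i^{-\alpha_i}$. For a set $\{y,y'\}$ as in the statement, the equation $F(\zeta)=F(\zeta')$ gives
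$$\frac{R_i\,c\,(y'-y)}{(c+y)(c+y')}\in K\setminus\{0\}.$$
A different set $\{z,z'\}$ would give $(c+y)(c+y')=\kappa(c+z)(c+z')$ with $\kappa\in K$. This polynomial equation for $c$ is nontrivial, so $c\in K$. Then $\tau_i$ and $R_i$ both lie in $K$, a contradiction. □

To prove Proposition 3, suppose that $\tilde n\le n$ and that $M$ is nonconstant. Rescale the second circuit so that $\tilde R_1=1$. By hypothesis, some $q_i\ge3$.

*Step 1 (each pole of $M$ lies below a pole of $\tilde F$):* Otherwise $\tilde\mu$ vanishes on all sheets above some pole of $M$. Lemma 3 then gives $F(\zeta_0)=F(\zeta_1)=F(\zeta_2)\neq\infty$. For a branch with $q_i\ge3$, the three numbers $e^{\alpha_i\zeta_k}$ are distinct. This contradicts Lemma 5.

*Step 2 (the second circuit has distinct time constants):* Let $\tilde K\subset\mathbb C$ be the algebraic closure of the field generated by the $2\tilde n-1$ numbers $\tilde R_2,\dots,\tilde R_{\tilde n},\tilde\tau_1,\dots,\tilde\tau_{\tilde n}$. By Step 1 and (8), the poles of $M$ lie in $\tilde K$.

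Since $Q\ge3$, it has an exact factor $L\ge3$. Apply Lemma 4 with the circuits exchanged. Each zero of $M$ is then the $Q$-th power of a zero of the nonzero function $\Delta_{Q/\ell}\tilde F\in\tilde K(X)$, so it also lies in $\tilde K$. Thus $M=\lambda M_0$, with $\lambda\in\mathbb C\setminus\{0\}$ and $M_0\in\tilde K(s)$, and
$$\lambda\,\Delta_1F=\Delta_1\tilde F/M_0(X^Q)\in\tilde K(X).$$

The $\tau_i$ are distinct. Therefore $\Delta_1F$ has a simple pole at $-\log\tau_i+\mathrm j\pi/\alpha_i$ with residue $R_i/\alpha_i$. Since $d\zeta=Q\,dX/X$, it follows that $\tau_i$ and $\lambda R_i$ lie in $\tilde K$.

Hence $\tilde K$ contains the $2n-1$ algebraically independent numbers $\tau_1,\dots,\tau_n$, $R_2/R_1,\dots,R_n/R_1$. As $\tilde n\le n$, its generators must be algebraically independent. In particular, the time constants of the second circuit are distinct.

*Step 3 (contradiction):* Fix a pole $s_0$ of $M$. By Steps 1 and 2, exactly one branch of $\tilde F$ has poles above $s_0$. Let $\tilde q$ be the denominator of its order. These poles have equal residues, and their sheet numbers form one class $\mathcal P$ modulo $\tilde q$, with $0\notin\mathcal P$. By Lemma 3, $F(\zeta_k)$ is constant on $\mathcal P$ and constant on its complement.

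Among the sheets $0,1,2,3$ there are therefore at least two pairs with equal values. Lemma 5 then excludes any $q_i\ge4$. So all $q_i\in\{2,3\}$, some $q_i=3$, and $\tilde q\in\{2,3,6\}$.

If $\tilde q$ were even, one of the triples $\{0,2,4\}$ and $\{1,3,5\}$ would avoid $\mathcal P$. This contradicts Lemma 5 for a branch with $q_i=3$. Hence $\tilde q=3$, and some $k\in\{2,4\}$ lies outside $\mathcal P$. For this $k$,
$$F(\zeta_0)=F(\zeta_k).$$

By Step 1, $\operatorname{Im}\zeta_0\in\pi\mathbb Q$. Thus $\bar\zeta_0,\bar\zeta_k\in\Lambda$, and $F$ takes equal values at these points too. By Lemma 5, for each branch with $q_i=3$, the pair $y=e^{\alpha_i\zeta_0}$, $y'=e^{\alpha_i\zeta_k}$ is closed under conjugation. The ratio $y'/y$ is a nonreal cube root of unity, so $y'=\bar y\ne y$.

Suppose that $\alpha_i=1/3$. Then $y$ is nonreal, $y^3=\bar y^3$ and $|\arg y|\le\pi/3$, which forces $s_0=y^3<0$. This is impossible, because $M(-r)=\tilde g(r)/g(r)$ is finite for $r>0$.

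All branches with $q_i=3$ therefore have order $2/3$ and share the same $y$. Branches of order $1/2$ take equal values at $\zeta_0$ and $\zeta_k$, since $k$ is even. With $c_i=\tau_i^{-2/3}$, it follows that
$$F(\zeta_0)-F(\zeta_k)=(\bar y-y)\sum_{i:\,\alpha_i=2/3}\frac{R_ic_i}{|c_i+y|^2}\ne0.$$
This contradiction proves the proposition. □

#### 4) Circuits that are not blindly identifiable

**Proposition 4.**

1. *Any two circuits whose orders all equal $1/2$ share a relaxation after suitable finite histories.*
2. *Some two-branch circuit with orders $1/4$ and $3/4$ is not blindly identifiable. Some six-branch circuit with orders not all equal to $1/2$ is not blindly identifiable even among six-branch circuits.*

*Proof:* If all orders equal $1/2$, then
$$g(r)=\frac{\sqrt r}{\pi}\sum_i\frac{R_i\sqrt{\tau_i}}{1+\tau_ir}.\tag{15}$$
The ratio of two such densities is rational, and Lemma 2 gives part 1.

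For part 2, put $x=s^{1/4}$ and
$$Z=\frac4{1+x}+\frac{13}{1+x^3},\qquad N(s)=\frac{1008}{s-16}-\frac{63}{16s-1},$$
$$Y=-\frac{340}{1+x}-\frac{765}{1+x^3}+\frac{136}{1+2x}+\frac{136}{1+x/2}+\frac{56}{1+4x^2}+\frac{56}{1+x^2/4}.$$
Partial fraction expansion in $x$ gives
$$N(s)\,Z=Y+\frac{2800}{s-16}-\frac{896}{16s-1}.\tag{16}$$
For $\lambda>85$, the function $\lambda Z+Y$ is the impedance of a six-branch circuit with positive resistances. The last two terms of (16) have no jump across the negative axis. By (9), the density of this circuit is therefore $(\lambda+N(-r))\,g(r)$, where $g$ is the density of $Z$.

By Lemma 2, each of these circuits shares a relaxation with $Z$, and any two of them share a relaxation. No two of them are proportional. □

Thus "almost all" cannot be replaced by "all" in Proposition 3.

**Remark 1.** The ambiguity in part 1 requires a current that changes sign. Indeed, let $M$ be a nonconstant multiplier of a circuit with all orders $1/2$. Then $Q=2$, so both densities have the form (15). The sum in (15) has only real zeros and poles, since its imaginary part is nonzero off the real axis. Hence $M$ has a real zero, and so does $U$ by Lemma 2. This is impossible if $u$ has one sign. Therefore (6) does hold for these circuits after a pure charge or discharge of finite duration. □

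### C. Fractional-order models with unlimited histories

Arbitrary integrable histories are now allowed. The transform $U$ is then available only in the right half-plane, so only singularities in $\mathbb H=\{r\ne0:\operatorname{Re}r\ge0\}$ matter.

By (3), the only possible poles of $g_{\alpha,\tau}$ in $\mathbb H$ are
$$r_{\alpha,\tau}=\tau^{-1}e^{\mathrm j\pi(1-\alpha)/\alpha}$$
and its conjugate. They occur exactly when $\pi(1-\alpha)/\alpha\le\pi/2$, that is, when $\alpha\ge2/3$.

**Proposition 5.** *Let histories be integrable, and let circuits have any number of branches. Consider a circuit containing a branch with the pair $(\alpha,\tau)$.*

1. *If $\alpha\ge2/3$ and $U(r_{\alpha,\tau})\ne0$, every circuit that can produce the same relaxation contains a branch with this pair. The condition on $U$ holds for an open dense set of histories in $L^1$.*
2. *If $\alpha<2/3$, some circuit with no branch having this pair produces exactly the same set of relaxations.*
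3. *Any two circuits with all orders below $2/3$ and the same smallest order produce exactly the same set of relaxations.*

Parts 2 and 3 use the following lemma, which rests on the standard inversion of a Laplace transform along a sector.

**Lemma 6.** *If two circuits have the same smallest order, and $G=g/\tilde g$ has no zero or pole in $\mathbb H$, then they produce the same set of relaxations.*

*Proof:* By (3), there are $G_0,G_\infty>0$ and $\eta\in(0,1)$ such that, in $|\arg r|\le3\pi/4$,
$$G=G_0+O(|r|^\eta)\ \text{ at }0,\qquad G=G_\infty+O(|r|^{-\eta})\ \text{ at }\infty.$$
So $G$ has finitely many poles there, and it is holomorphic on a sector $S=\{r\neq0:|\arg r|\le\vartheta\}$ with $\pi/2<\vartheta<3\pi/4$. On $S$, the function
$$G_1(r)=G(r)-G_\infty-\frac{G_0-G_\infty}{1+r}$$
is $O(\min(|r|^\eta,|r|^{-\eta}))$. With $\partial S$ oriented upwards, put
$$\kappa(\sigma)=\frac1{2\pi\mathrm j}\int_{\partial S}e^{r\sigma}G_1(r)\,dr,\qquad\sigma>0.$$
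This function is real and is $O(\min(\sigma^{\eta-1},\sigma^{-\eta-1}))$, so it is integrable. By the theorems of Fubini and Cauchy, its Laplace transform is $G_1$.

Hence $G-G_\infty$ is the transform of a real integrable function. By convolution, $\tilde U=GU$ is the transform of a history whenever $U$ is, and (5) holds. The same argument applies to $1/G$. □

The three parts of Proposition 5 are now treated in turn.

*Step 1 (part 1):* Equation (5) extends meromorphically to $\operatorname{Re}r>0$. Its left side is unbounded as $r\to r_{\alpha,\tau}$, while $\tilde U$ is bounded. So some branch of $\tilde g$ has a pole at $r_{\alpha,\tau}$. The modulus and argument of this point determine the time constant and order of that branch. The excluded histories lie in a proper closed subspace of $L^1$.

*Step 2 (part 3):* For $\alpha<2/3$ and $r\in\mathbb H$,
$$\operatorname{Re}\big[(\tau r)^\alpha+(\tau r)^{-\alpha}+2\cos\pi\alpha\big]\ge2\cos(\pi\alpha/2)+2\cos\pi\alpha>0.$$
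Both densities are therefore finite with positive real part on $\mathbb H$, and Lemma 6 applies.

*Step 3 (part 2):* Now $g$ may have zeros in $\mathbb H$. The branch will be replaced in a way that preserves them.

Let $a$ be the smallest order of the circuit. Near $0$ and $\infty$ one has $|g|\asymp\min(|r|^a,|r|^{-a})$, so these zeros are finite in number. For a function $f$ holomorphic near them, let $Jf$ list its derivatives of orders $0,\dots,d-1$ at each zero of multiplicity $d$. Regard $Jf$ as a real vector.

Fix $\beta\in(\alpha,2/3)$. Apply (2), with order $\alpha/\beta$ and unit time constant, at the two points $(\tau r)^\beta e^{\pm\mathrm j\pi\beta}$, and subtract. This gives the subordination formula
$$g_{\alpha,\tau}(r)=\int_0^\infty g_{\beta,\,\tau c^{-1/\beta}}(r)\;g_{\alpha/\beta,1}(c)\,\frac{dc}c.\tag{17}$$
Since $3\pi\beta/2<\pi$, it holds locally uniformly on a sector slightly larger than $\mathbb H$. It may therefore be differentiated in $r$.

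Let $V$ be the real span of the vectors $Jg_{\beta,t}$, $t>0$, and let $\mathcal K$ be the convex cone they generate. By (17), $Jg_{\alpha,t}\in V$ for all $t>0$.

The vector $Jg_{\alpha,\tau}$ is interior to $\mathcal K$ in $V$. Otherwise some nonzero linear functional on $V$ would be nonnegative on $\mathcal K$ and nonpositive at this vector. The weight in (17) is strictly positive, so by continuity the functional would vanish on every generator, which is impossible.

Enclose $Jg_{\alpha,\tau}$ in the interior of a simplex contained in $\mathcal K$. This gives fixed $t_1,\dots,t_N$ such that every nearby vector of $V$ equals $\sum_lw_lJg_{\beta,t_l}$, with bounded coefficients $w_l\ge0$. Put $\tau_\varepsilon=\tau(1+\varepsilon^2)$. As $\varepsilon\to0^+$, the vector
$$\varepsilon^{-1}J\big(g_{\alpha,\tau}-(1-\varepsilon)g_{\alpha,\tau_\varepsilon}\big)\in V$$
tends to $Jg_{\alpha,\tau}$, so it has such a representation for small $\varepsilon$. With these coefficients, define
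$$h=(1-\varepsilon)g_{\alpha,\tau_\varepsilon}+\varepsilon\sum_lw_l\,g_{\beta,t_l}-g_{\alpha,\tau}.$$
Then $Jh=0$. On a fixed sector slightly larger than $\mathbb H$, the function $h$ is holomorphic and $|h|=O(\varepsilon)\min(|r|^\alpha,|r|^{-\alpha})$.

Let $R$ be the resistance of the given branch. Then $\tilde g=g+Rh$ is the density of a circuit with the same smallest order and with no branch $(\alpha,\tau)$. Since $Jh=0$, the ratio $h/g$ is holomorphic on $\mathbb H$.

This ratio is uniformly $O(\varepsilon)$ on $\mathbb H$. Outside small fixed discs around the zeros of $g$, and on their boundaries, this follows from $a\le\alpha$. Inside the discs it follows from the maximum principle. For small $\varepsilon$, therefore, $\tilde g/g=1+Rh/g$ has no zero or pole in $\mathbb H$. Lemma 6 completes the proof. □

## V. Conclusions

The identifiability of continuous-time battery FO-ECMs with finite resistances was analysed without knowledge of the current. After a nonzero current of finite duration, one exact relaxation determines the branches and the current up to scale, except possibly at finitely many order vectors for each $n$. Among circuits with at most $n$ branches, $(1/2,\dots,1/2)$ is the only order vector at which blind identifiability fails on a set of component values of positive measure. For integrable currents of unlimited duration, and with no bound on the number of branches, the detectable branches are exactly those of order at least $2/3$.

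These are uniqueness results, and no robustness to noise is claimed. Branches with infinite resistance, the Grünwald–Letnikov recursion of [3], and a full list of exceptional circuits such as those arising from (16) were not treated.
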